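\documentclass[letterpaper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Var}{Var}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ind}{\mathbf{1}}

\title{The cost of adaptation in heteroskedasticity testing\\ under uniform random design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under an equispaced design, a heteroskedasticity test that is valid for every $a$-H\"older mean gains nothing when the true mean is smoother. We determine how much can be gained under a random design. Suppose the design is uniform on $[0,1]$, the noise is Gaussian, and the variance function is only assumed bounded. If the mean is $a$-H\"older under one hypothesis and $\alpha$-H\"older under the other, with $0<a\le\alpha$, the squared minimax separation rate is
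\[
n^{-1/2}+n^{-\frac{4(a+\alpha)}{4(a+\alpha)+1}}+n^{-\frac{8a}{4a+1}}.
\]
The first two terms form the rate for the average of the two exponents. The third is a barrier that no further smoothness removes. One test, valid for all $a$-H\"older means, attains this rate for every $\alpha\ge a$ at once.

When $a<1/8$ and the additional smoothness is measured in mean square, adaptation over $\alpha\in[a,\bar\alpha]$, with $\bar\alpha\le1/2$, costs only a constant factor if and only if $a\ge1/12$ or $\bar\alpha\le a(1+4a)/(1-4a)$. Sharp rates are also obtained for $\beta$-H\"older variance functions when $\beta<1$ and the alternative mean is at least $1/4$-H\"older, and for an equispaced design with randomly placed replicates when $a\le\alpha\le1/2$.
\end{abstract}

\section{Introduction}
Suppose $n$ independent observations follow the regression model
\begin{equation}\label{model}
Y_i=f(X_i)+V^{1/2}(X_i)\xi_i,
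\end{equation}
where $X_i$ is uniform on $[0,1]$ and $\xi_i\sim N(0,1)$ is independent of $X_i$. We wish to decide whether $V$ is constant. The mean $f$ is a nuisance, since its fine oscillations resemble additional noise. Every test must make an allowance for them, and the size of the allowance depends on a smoothness exponent that is rarely known.

For the equispaced design, Kotekal and Kundu \cite{KK} showed that this difficulty cannot be reduced at all. A test that controls its level over a rough class of means is held to the rate of that class, however smooth the true mean is. They also raised the question of what happens under a random design. This article determines how much of the loss a random design recovers.

Fix $M\ge2$. For $0<\alpha<1$, let
\[
\cH_\alpha=\{g:[0,1]\to[-M,M]\;:\;|g(x)-g(y)|\le M|x-y|^\alpha\text{ for all }x,y\}.
\]
For $\alpha\ge1$, let $\cH_\alpha$ be the H\"older ball of \cite{KK}. We use only that it contains $0$ and lies in $\cH_{\alpha'}$ for every $\alpha'<1$. Let $\Pi_k$ denote averaging over the dyadic cells of length $2^{-k}$. For $0<a\le\alpha\le1/2$, define
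\[
\cF_{a,\alpha}=\{f\in\cH_a:\|f-\Pi_kf\|_2\le M2^{-k\alpha}\text{ for all }k\ge0\}.
\]
These functions have smoothness $a$ uniformly and smoothness $\alpha$ in mean square. Note that $\cH_\alpha\subset\cF_{a,\alpha}\subset\cF_{a,a}=\cH_a$.

Let $\cV_0$ be the set of constants in $[0,M]$. Let $\cV_1(\varepsilon)$ be the set of measurable $V:[0,1]\to[0,M]$ with $\|V-\bar V\|_2\ge\varepsilon$, where $\bar V=\int V$. Given two classes of means $\cF_0$ and $\cF_1$, the hypotheses are
\begin{align}
H_0&: f\in\cF_0\text{ and }V\in\cV_0,\label{null}\\
H_1&: f\in\cF_1\text{ and }V\in\cV_1(\varepsilon).\label{alt}
\end{align}
The testing risk is
\[
\cR(\varepsilon;\cF_0,\cF_1)=\inf_\varphi\Big\{\sup_{H_0}P_{f,V}\{\varphi=1\}+\sup_{H_1}P_{f,V}\{\varphi=0\}\Big\}.
\]

\begin{definition}
A sequence $\varepsilon^*=\varepsilon^*(\cF_0,\cF_1)$ is the minimax separation rate if, for each $\eta\in(0,1)$, there are $c_\eta,C_\eta>0$ such that $\cR(C_\eta\varepsilon^*;\cF_0,\cF_1)\le\eta$ and $\cR(c_\eta\varepsilon^*;\cF_0,\cF_1)\ge1-\eta$ for all large $n$.
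\end{definition}

The choice $\cF_0=\cF_1$ corresponds to known smoothness. A larger $\cF_0$ describes a test that must remain valid for rough means and is judged by its power at smooth ones.

\subsection{Related work}
Difference-based heteroskedasticity tests were developed by Dette and Munk \cite{DM}, and their minimax theory is due to Kotekal and Kundu \cite{KK}, which is the closest work to ours. For the equispaced design with Gaussian noise and an arbitrary variance profile, they obtain the squared rate $n^{-1/2}+n^{-4a}$ over $\cH_a$. Their Theorem 4.1 shows that the term $n^{-4a}$ remains when the alternative mean is smoother. This is very different from signal detection, where unknown smoothness costs an iterated logarithm \cite{Spokoiny}. We borrow from \cite{KK} the idea of detecting heteroskedasticity through the fourth moment of differences. Recent work addresses adaptation to the smoothness of a volatility function \cite{BR} and robustness to covariate-dependent higher moments \cite{FS}.

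Under a random design, a constant variance can be estimated from unusually close pairs of design points \cite{MSW}. Shen et al.\ \cite{SGWH} showed that the optimal squared error is $n^{-8a/(4a+1)}+n^{-1}$, using a least favorable design density with gaps. The last term of our rate is the testing counterpart of their bound. Aronow and Lopatto \cite{AL} treat rough densities that are bounded below, with error laws that may depend on the covariate; see also \cite{DMRW}. Weights whose squares sum to one, which we also use, appear in their lower bound. Replacing Gaussian coefficients by bounded ones with matching moments goes back to Wang et al.\ \cite{WBCL}. We know of no earlier result on (\ref{null})--(\ref{alt}) with unequal smoothness under a random design.

Our test bounds its own bias by estimating quadratic functionals of $f$. This idea comes from adaptive confidence sets \cite{RvdV,BN}, where adaptation is likewise confined to a window of exponents. Losses other than $L^2$ are studied in \cite{Carpentier}.

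\subsection{Main contributions}
Table \ref{table} collects the rates. Its second row is the main result.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.9}
\centering
\begin{tabular}{|l|l|c|}
\hline
Design & Variance & Squared separation rate\\
\hline
Equispaced \cite{KK} & arbitrary & $n^{-1/2}+n^{-4a}$\\
\hline
Uniform & arbitrary & $n^{-1/2}+n^{-\frac{4(a+\alpha)}{4(a+\alpha)+1}}+n^{-\frac{8a}{4a+1}}$\\
\hline
Uniform & $\beta$-H\"older & $n^{-\left(\frac12\vee\frac{4\beta}{4\beta+1}\right)}+n^{-\frac{8a}{4a+1}}$\\
\hline
Equispaced, $N$ replicates & arbitrary & $n^{-1/2}+\min\{n^{-4a},\,N^{-1/2},\,n^{-2a}(n^{-2\alpha}+N^{-1/2})\}$\\
\hline
\end{tabular}
\caption{Rates under Gaussian noise, with $f\in\cH_a$ under the null and $f\in\cH_\alpha$, $\alpha\ge a$, under the alternative. The third row requires $\alpha\ge1/4$ and $\beta<1$. The fourth requires $\alpha\le1/2$ and randomly placed replicates, with expected number $N\in[1,n]$.}
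\label{table}
\end{table}

Setting $\alpha=a$ in the second row gives the benchmark $n^{-1/2}+n^{-8a/(8a+1)}$ for known smoothness. For $\alpha>a$, the first two terms are this benchmark evaluated at $(a+\alpha)/2$. Thus exactly half of the additional smoothness can be used, until the rate reaches $n^{-1/2}$ or the barrier $n^{-8a/(4a+1)}$. For example, take $a=1/12$. The equispaced rate is $n^{-1/3}$ for every $\alpha$. The uniform design rate is $n^{-2/5}$ at $\alpha=1/12$, improves to $n^{-5/11}$ at $\alpha=1/8$, and equals $n^{-1/2}$ for $\alpha\ge1/6$.

The average appears for the following reason. The bias of the test depends on the increments of $f$ through their $L^4$ norm. Close pairs reveal their $L^2$ norm, whatever $V$ may be, and the null hypothesis bounds their $L^\infty$ norm. Interpolating between the two gives the average of the exponents. Our main lower bound shows that no test improves on this interpolation.

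The same reasoning identifies classes over which adaptation is free. For $1/12\le a<1/8$, the classes $\cF_{a,\alpha}$ have a continuum of different minimax rates, and one test attains all of them up to a constant. For $a<1/12$, this is possible precisely on the window $a\le\alpha\le a(1+4a)/(1-4a)$. Section \ref{sec:adapt} gives these results.

\subsection*{Notation}
We write $x\lesssim y$ if $x\le Cy$ for a constant $C$ that does not depend on $n$, $f$ or $V$, and $x\asymp y$ if $x\lesssim y\lesssim x$. Constants may depend on $M$, $\eta$ and the smoothness exponents, except where stated otherwise. The relation $x\sim_ky$ means that $x$ and $y$ share a dyadic cell of length $2^{-k}$. Put $e_k=2^{k/2}/n$ and $k_0=\lceil\log_2n\rceil$. The squared Hellinger distance $H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$ is subadditive over products and satisfies $d_{TV}^2\le H^2\le\chi^2$.

\section{Arbitrary variance function}\label{sec:arb}
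For $0<a\le\alpha$, define
\begin{equation}\label{zeta}
\zeta(a,\alpha)^2=n^{-1/2}+n^{-\frac{4(a+\alpha)}{4(a+\alpha)+1}}+n^{-\frac{8a}{4a+1}}.
\end{equation}

\begin{theorem}\label{thm:main}
In model (\ref{model}), for all $0<a\le\alpha$,
\[
\varepsilon^*(\cH_a,\cH_\alpha)\asymp\varepsilon^*(\cH_\alpha,\cH_a)\asymp\zeta(a,\alpha).
\]
\end{theorem}

\subsection{Methodology}
Draw $X$ uniformly, and draw $X'$ uniformly from the cell of length $2^{-k}$ containing $X$. Let $Y$ and $Y'$ be responses at these points with independent noise. Define
\[
m_{k,r}=E(Y-Y')^r,\qquad T_k=\tfrac13m_{k,4}-m_{k,2}^2.
\]
The quantity $T_k$ measures heteroskedasticity up to a bias caused by the mean.

\begin{proposition}\label{prop:signal}
For every $k$, we have $T_k\ge\|V-\bar V\|_2^2-27\|f-\Pi_kf\|_4^4$. If $V$ is constant, then $T_k\le6\|f-\Pi_kf\|_4^4$.
\end{proposition}
\begin{proof}
Given $(X,X')$, the difference $Y-Y'$ is normal with mean $\delta=f(X)-f(X')$ and variance $W=V(X)+V(X')$. Its conditional fourth moment is $3(W+\delta^2)^2-2\delta^4$. Hence
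\begin{equation}\label{kurt}
T_k=\Var(W+\delta^2)-\tfrac23E\delta^4\ge\tfrac12\Var(W)-\tfrac53E\delta^4.
\end{equation}
For constant $V$, the equality gives $T_k\le E\delta^4/3$. It remains to note that $E\delta^4\le16\|f-\Pi_kf\|_4^4$ and $\Var(W)=2\|V-\bar V\|_2^2+2\|\Pi_kV-\bar V\|_2^2$.
\end{proof}

The bias can be bounded from the data. Since $m_{k,2}=2\bar V+2\|f-\Pi_kf\|_2^2$, the variance function cancels between consecutive scales:
\begin{equation}\label{energy}
d_k:=\|\Pi_{k+1}f-\Pi_kf\|_2^2=\tfrac12(m_{k,2}-m_{k+1,2}).
\end{equation}
Fix $a\in(0,1/4)$ and let $K=\lceil\frac{2}{4a+1}\log_2n\rceil$. For $k_0\le k\le K$, set
\begin{equation}\label{U}
U_k=\sum_{l=k}^{K-1}\big(M^22^{-2al}d_l\big)^{1/4}+M2^{-aK}.
\end{equation}
Split the sample into two halves of size $n'=\lfloor n/2\rfloor$. On either half, $m_{k,r}$ has the unbiased estimator
\begin{equation}\label{ustat}
\hat m_{k,r}=\binom{n'}{2}^{-1}\sum_{i<j}2^k\ind\{X_i\sim_kX_j\}(Y_i-Y_j)^r.
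\end{equation}
Using the first half, let $\hat d_k=\frac12(\hat m_{k,2}-\hat m_{k+1,2})_+$, and define $\hat U_k$ by substituting $\hat d_l$ for $d_l$ in (\ref{U}).

\begin{proposition}\label{prop:cert}
Let $0<a<1/4$ and $\eta\in(0,1)$. There is $L\ge1$ such that the following hold for every $f\in\cH_a$ and every measurable $V:[0,1]\to[0,M]$.
\begin{enumerate}
\item[(i)] $\|f-\Pi_kf\|_4\le U_k$ for $k_0\le k\le K$.
\item[(ii)] With probability at least $1-\eta/4$, we have $U_k/L\le\hat U_k\le LU_k$ for all $k_0\le k\le K$.
\item[(iii)] If $f\in\cF_{a,\alpha}$, then $U_k^4\lesssim2^{-2k(a+\alpha)}+n^{-8a/(4a+1)}$, with a constant free of $\alpha$.
\end{enumerate}
Here the noise need only have mean zero, unit variance and a bounded fourth moment.
\end{proposition}

\subsection{Upper bound}
Compute $\hat T_k=\frac13\hat m_{k,4}-\hat m_{k,2}^2$ from the second half of the sample. Its stochastic error has order $e_k$. Let $\hat k$ minimize $\hat U_k^4+e_k$ over $k_0\le k\le K$, and let $\hat\tau$ be the minimum value. The test is
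\begin{equation}\label{test}
\varphi^*=\ind\{\hat T_{\hat k}>C_\eta'\hat\tau\}.
\end{equation}
Both the scale and the cutoff are chosen from the data, and $\alpha$ is not used.

\begin{theorem}\label{thm:upper}
Let $0<a<1/4$ and $\eta\in(0,1)$. There are $C_\eta'$ and $C_\eta$, depending only on $a$, $M$ and $\eta$, such that for $n\ge4$,
\[
\sup_{f\in\cH_a,\,V\in\cV_0}P_{f,V}\{\varphi^*=1\}
+\sup_{a\le\alpha\le1/2}\;\sup_{\substack{f\in\cF_{a,\alpha}\\ V\in\cV_1(C_\eta\zeta(a,\alpha))}}P_{f,V}\{\varphi^*=0\}\le\eta.
\]
\end{theorem}

\subsection{Lower bound}
The three terms of (\ref{zeta}) have different sources. We begin with the middle one, which exceeds $n^{-1/2}$ only when $a+\alpha<1/4$.

\begin{proposition}\label{prop:middle}
Let $0<a\le\alpha$ and $s=a+\alpha\le1/4$. For every $\eta\in(0,1)$ there is $c_\eta>0$ such that, for all large $n$,
\[
\cR\big(c_\eta n^{-\frac{2s}{4s+1}};\cF_{a,\alpha},\cH_\alpha\big)\ge1-\eta.
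\]
The same bound holds with the two classes interchanged.
\end{proposition}

Under the null, the mean in our construction has random bumps of width $h$ and height $h^a$, occupying a fraction of about $h^{2(\alpha-a)}$ of the interval. Under the alternative, it has bumps of height $h^\alpha$ everywhere, and the variance function makes up the difference. An isolated observation has almost the same law in both cases. The two means also have the same covariance function, so a close pair can distinguish them only through moments of order four and higher. These differ by $O(h^{2s})$, and there are about $n^2h$ close pairs. Detection is therefore impossible when $n^2h\cdot h^{4s}$ is small, while $\|V-\bar V\|_2^2\asymp h^{2s}$.

The last term of (\ref{zeta}) comes from oscillations so fine that even their covariance cannot be seen.

\begin{proposition}\label{prop:floor}
Let $0<a<1/4$. For every $\eta\in(0,1)$ there is $c_\eta>0$ such that, for all large $n$,
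\[
\cR\big(c_\eta n^{-\frac{4a}{4a+1}};\cH_a,\{0\}\big)\ge1-\eta.
\]
The same bound holds with the two classes interchanged. Both bounds remain true if $V$ is required to be affine.
\end{proposition}

The first term is present even when the mean is known, as in \cite{KK}.

\begin{proposition}\label{prop:root}
For every $\eta\in(0,1)$ there is $c_\eta>0$ such that $\cR(c_\eta n^{-1/4};\{0\},\{0\})\ge1-\eta$ for all large $n$. This remains true if $V$ is required to lie in $\cH_{1/4}$.
\end{proposition}

All three bounds are proved in Appendix \ref{app:lower} by writing the regression data as a function of a one-way layout with independent groups.

\section{Adaptation}\label{sec:adapt}
The following notion is modeled on that of \cite{KK}.

\begin{definition}
Let $\{\mathcal G_\alpha\}_{\alpha\in I}$ be classes of means. A rate profile $\alpha\mapsto\varepsilon(\alpha)$ is attainable if, for every $\eta\in(0,1)$, there are a constant $C_\eta$ and tests $\varphi$ such that, for all large $n$,
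\[
\sup_{\alpha\in I}\;\sup_{f\in\mathcal G_\alpha,\,V\in\cV_0}P_{f,V}\{\varphi=1\}
+\sup_{\alpha\in I}\;\sup_{f\in\mathcal G_\alpha,\,V\in\cV_1(C_\eta\varepsilon(\alpha))}P_{f,V}\{\varphi=0\}\le\eta.
\]
Adaptation is possible if the profile of minimax rates $\varepsilon^*(\mathcal G_\alpha,\mathcal G_\alpha)$ is attainable.
\end{definition}

Over H\"older classes there is a single best profile. Power at one exponent does not have to be traded against power at another.

\begin{theorem}\label{thm:holder}
Fix $a>0$. The profile $\zeta(a,\alpha)$ is attainable over $\{\cH_\alpha\}_{\alpha\ge a}$, and every attainable profile satisfies $\varepsilon(\alpha)\gtrsim\zeta(a,\alpha)$ for each $\alpha\ge a$. For $\alpha>a$, adaptation to the two classes $\cH_a$ and $\cH_\alpha$ is possible if and only if $a\ge1/12$ and $a+\alpha\ge1/4$.
\end{theorem}

In particular, the failure of adaptation found in \cite{KK} persists on every nondegenerate interval of H\"older exponents starting below $1/8$, although the cost is smaller. The conclusion changes when the additional smoothness is measured in mean square.

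\begin{theorem}\label{thm:window}
Fix $0<a<1/8$. For $a\le\alpha\le1/2$,
\begin{equation}\label{msrate}
\varepsilon^*(\cF_{a,\alpha},\cF_{a,\alpha})^2\asymp n^{-1/2}+n^{-\frac{4(a+\alpha)}{4(a+\alpha)+1}}.
\end{equation}
For $a\le\bar\alpha\le1/2$, adaptation over $\{\cF_{a,\alpha}\}_{a\le\alpha\le\bar\alpha}$ is possible if and only if
\begin{equation}\label{window}
a\ge\frac1{12}\qquad\text{or}\qquad\bar\alpha\le a\,\frac{1+4a}{1-4a}.
\end{equation}
\end{theorem}

\section{Smooth variance function}
Now replace $\cV_1(\varepsilon)$ by $\cV_1(\varepsilon)\cap\cH_\beta$ in (\ref{alt}). When the alternative mean is sufficiently smooth, the barrier in Proposition \ref{prop:floor} is the entire cost of validity over $\cH_a$.

\begin{theorem}\label{thm:smooth}
Let $0<a\le\alpha$, $\alpha\ge1/4$ and $0<\beta<1$. In model (\ref{model}) with $V\in\cH_\beta$,
\[
\varepsilon^*(\cH_a,\cH_\alpha)^2\asymp n^{-\left(\frac12\vee\frac{4\beta}{4\beta+1}\right)}+n^{-\frac{8a}{4a+1}}.
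\]
For $\beta\ge1/4$, the rate is unchanged if both error probabilities are also maximized over all noise laws with $E\xi=0$, $E\xi^2=1$ and $E\xi^4\le C_\xi$, where $C_\xi\ge3$ is fixed.
\end{theorem}

\section{Fixed design with replicates}
The same mechanism can be introduced into the equispaced model of \cite{KK}. Let $n$ be divisible by three, and observe $Y_i=f(i/n)+V_i^{1/2}\xi_i$ for $1\le i\le n$, with Gaussian noise and $V\in[0,M]^n$. At each site, independently with probability $N/n$, observe a second response $Y_i'$ with fresh noise. Heteroskedasticity is measured by $\|V-\bar V\|_n^2=n^{-1}\sum_i(V_i-\bar V)^2$, where $\bar V$ now denotes the average over the sites.

\begin{theorem}\label{thm:rep}
Let $0<a\le\alpha\le1/2$. Uniformly over $1\le N\le n$,
\[
\varepsilon^*(\cH_a,\cH_\alpha)^2\asymp n^{-1/2}+\min\big\{n^{-4a},\;N^{-1/2},\;n^{-2a}(n^{-2\alpha}+N^{-1/2})\big\}.
\]
The upper bound is attained by a test that does not use $\alpha$.
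\end{theorem}

For $a<1/8$, the rate in Theorem 4.1 of \cite{KK} therefore survives $N\lesssim n^{4a}$ replicates, and no more. In the range $n^{4a}\ll N\lesssim n^{8a}$, replicates leave the minimax rate over $\cH_a$ unchanged but improve the power at every smoother class.

\section{Discussion}
The results for arbitrary variances share one expression. If $N_h$ pairs of observations are close enough to resolve oscillations of width $h$, those oscillations contribute
\[
\min\big\{h^{4a},\;N_h^{-1/2},\;h^{2a}(h^{2\alpha}+N_h^{-1/2})\big\}
\]
to the squared rate. One maximizes over $h\le1/n$, with $N_h=n^2h$ for the uniform design and $N_h=N$ for replicates. Without close pairs, only $n^{-4a}$ remains.

Several cases are not settled here. We have not determined the rate for a $\beta$-H\"older variance when $\alpha<1/4$, nor for unknown noise when $\beta<1/4$. The cancellation in (\ref{energy}) also uses the fact that close pairs have the same distribution of locations at every scale. An unknown and rough design density destroys this property, and the cost of adaptation may then be larger.

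\begin{thebibliography}{99}
\bibitem{AL} Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
\bibitem{BR} Brutsche, J. and Riepl, L. (2026). Sharp adaptive nonparametric testing for constant volatility. arXiv:2604.25668.
\bibitem{BN} Bull, A. D. and Nickl, R. (2013). Adaptive confidence sets in $L^2$. \emph{Probab. Theory Related Fields} 156:889--919.
\bibitem{Carpentier} Carpentier, A. (2013). Honest and adaptive confidence sets in $L_p$. \emph{Electron. J. Stat.} 7:2875--2923.
\bibitem{DM} Dette, H. and Munk, A. (1998). Testing heteroscedasticity in nonparametric regression. \emph{J. R. Stat. Soc. Ser. B} 60:693--708.
\bibitem{DMRW} Dobriban, E., Mukherjee, R., Robins, J. M., and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.
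\bibitem{FS} Feng, Y. and Song, X. (2026). Robust tests for heteroskedasticity in nonparametric regression under covariate-dependent higher-order moments. arXiv:2611.15625.
\bibitem{IS} Ingster, Y. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.
\bibitem{KK} Kotekal, S. and Kundu, S. (2023). Optimal heteroskedasticity testing in nonparametric regression. arXiv:2310.12424.
\bibitem{MSW} M\"uller, U. U., Schick, A., and Wefelmeyer, W. (2003). Estimating the error variance in nonparametric regression by a covariate-matched U-statistic. \emph{Statistics} 37:179--188.
\bibitem{RvdV} Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. \emph{Ann. Statist.} 34:229--253.
\bibitem{SGWH} Shen, Y., Gao, C., Witten, D., and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. \emph{Ann. Statist.} 48:3589--3618.
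\bibitem{Spokoiny} Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. \emph{Ann. Statist.} 24:2477--2498.
\bibitem{WBCL} Wang, L., Brown, L. D., Cai, T. T., and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. \emph{Ann. Statist.} 36:646--664.
\bibitem{WY} Wu, Y. and Yang, P. (2020). Polynomial methods in statistical inference: Theory and practice. \emph{Found. Trends Commun. Inf. Theory} 17:402--586.
\end{thebibliography}

\newpage
\begin{center}{\Large Supplement}\end{center}
\appendix

\section{Upper bound}
The kernel in (\ref{ustat}) has second moment $O(2^k)$. Its conditional expectation given observation $i$ is $O(1+|Y_i|^r)$. Hoeffding's variance formula therefore gives, for $k\ge k_0$ and $r\in\{2,4\}$,
\begin{equation}\label{var}
\Var(\hat m_{k,r})\lesssim\frac1n+\frac{2^k}{n^2}\lesssim e_k^2.
\end{equation}
For $r=2$, only a fourth moment of the noise is used. The choice of $K$ gives
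\begin{equation}\label{K}
e_K\asymp2^{-2aK}\asymp n^{-\frac{4a}{4a+1}}.
\end{equation}
In particular, $e_k\lesssim1$ for $k\le K$, and so
\begin{equation}\label{Terr}
E|\hat T_k-T_k|\lesssim e_k\qquad(k_0\le k\le K).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:cert}]
For $f\in\cH_a$, both $\Pi_{l+1}f-\Pi_lf$ and $f-\Pi_lf$ are bounded by $M2^{-al}$. Hence $\|\Pi_{l+1}f-\Pi_lf\|_4^4\le M^22^{-2al}d_l$, and the triangle inequality gives (i).

By (\ref{energy}) and (\ref{var}), we have $E|\hat d_l-d_l|\lesssim e_l$. Using $|x^{1/4}-y^{1/4}|\le|x-y|^{1/4}$ and Jensen's inequality,
\[
E\max_{k_0\le k\le K}|\hat U_k-U_k|\lesssim\sum_{l=k_0}^{K-1}(2^{-2al}e_l)^{1/4}\lesssim(2^{-2aK}e_K)^{1/4}\asymp2^{-aK}.
\]
The summands increase geometrically because $a<1/4$. By Markov's inequality, for large $L$ the maximum is at most $(L-1)M2^{-aK}$ with probability at least $1-\eta/4$. Both $U_k$ and $\hat U_k$ are at least $M2^{-aK}$, so (ii) follows.

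For $f\in\cF_{a,\alpha}$, we have $d_l\le M^22^{-2l\alpha}$. The sum in (\ref{U}) is then at most $M2^{-k(a+\alpha)/2}/(1-2^{-a})$. Together with (\ref{K}), this proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix $f\in\cH_a$ and $V$. Since $\hat k$ is independent of the second half of the sample, (\ref{Terr}) gives $E(|\hat T_{\hat k}-T_{\hat k}|/e_{\hat k})\lesssim1$. After enlarging $L$, there is an event $\mathcal E$ of probability at least $1-\eta/2$ on which Proposition \ref{prop:cert}(ii) holds and $|\hat T_{\hat k}-T_{\hat k}|\le Le_{\hat k}$.

Take $C_\eta'=27L^4$. On $\mathcal E$, Propositions \ref{prop:signal} and \ref{prop:cert}(i) give $\hat T_{\hat k}\ge\|V-\bar V\|_2^2-C_\eta'\hat\tau$. If $V$ is constant, they also give $\hat T_{\hat k}\le C_\eta'\hat\tau$. Thus, on $\mathcal E$,
\begin{equation}\label{decide}
\varphi^*=0\ \text{ if }V\in\cV_0,\qquad\varphi^*=1\ \text{ if }\|V-\bar V\|_2^2>2C_\eta'\hat\tau.
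\end{equation}

Now let $f\in\cF_{a,\alpha}$ and $s=a+\alpha$. The index $k=k_0\vee\lceil\frac{2}{4s+1}\log_2n\rceil$ lies in $[k_0,K]$ and satisfies
\begin{equation}\label{balance}
2^{-2ks}+e_k\lesssim n^{-1/2}+n^{-\frac{4s}{4s+1}}.
\end{equation}
Proposition \ref{prop:cert}(iii) then shows that, on $\mathcal E$,
\begin{equation}\label{tau}
\hat\tau\le L^4U_k^4+e_k\le C_1\zeta(a,\alpha)^2,
\end{equation}
with $C_1$ free of $\alpha$. Any $C_\eta$ with $C_\eta^2>2C_\eta'C_1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bounds follow from Propositions \ref{prop:middle}--\ref{prop:root}, proved below. Whenever the assumption of Proposition \ref{prop:middle} or \ref{prop:floor} fails, the corresponding term of (\ref{zeta}) is at most $n^{-1/2}$.

For the upper bounds, first suppose $a\ge1/8$. Then $\zeta(a,\alpha)^2\asymp n^{-1/2}$ and both classes lie in $\cH_{1/8}$, so Theorem \ref{thm:upper} with exponent $1/8$ applies.

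Suppose $a<1/8$. We may assume $\alpha\le1/2$, since for larger $\alpha$ we have $\cH_\alpha\subset\cH_{1/2}$ and $\zeta(a,1/2)^2\le2\zeta(a,\alpha)^2$. Theorem \ref{thm:upper} handles the pair $(\cH_a,\cH_\alpha)$. For $(\cH_\alpha,\cH_a)$, reject when either $\varphi^*=1$ or $\hat\tau>C_1\zeta(a,\alpha)^2$. Under the null, neither occurs on $\mathcal E$, by (\ref{decide}) and (\ref{tau}). Under the alternative with separation $C_\eta\zeta(a,\alpha)$, at least one occurs on $\mathcal E$, by (\ref{decide}).
\end{proof}

\section{Lower bounds}\label{app:lower}
For priors $\pi_0,\pi_1$ on $(f,V)$, let $P_0,P_1$ be the marginal laws of the data. The testing risk is at least
\[
1-d_{TV}(P_0,P_1)-\pi_0(H_0\text{ fails})-\pi_1(H_1\text{ fails}).
\]
It therefore suffices that each prior satisfy its hypothesis with probability tending to one. Throughout this appendix, $c\in(0,1)$ is a small constant, and implicit constants do not depend on $c$.

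\subsection{Reduction to a one-way layout}
For an integer $J\ge n$, let $\lambda_j(x)=(1-|Jx-j|)_+$ for $0\le j\le J$. These functions sum to one on $[0,1]$. Define
\begin{equation}\label{param}
f_\theta=\sum_{j=0}^J\theta_j\sqrt{\lambda_j},\qquad V_u=1+\sum_{j=0}^Ju_j\lambda_j.
\end{equation}

\begin{lemma}\label{lem:member}
Let $0<a\le\alpha\le1/2$. If $4J^a\|\theta\|_\infty\le M$, then $f_\theta\in\cH_a$. If in addition $16J^{2\alpha-1}\|\theta\|_2^2\le M^2$, then $f_\theta\in\cF_{a,\alpha}$. Moreover,
\begin{equation}\label{sep}
\|V_u-\bar V_u\|_2^2\ge\frac1{12J}\sum_{j=1}^J(u_j-u_{j-1})^2.
\end{equation}
\end{lemma}
\begin{proof}
At most two of the $\lambda_j$ are nonzero at any point, and $|\sqrt{\lambda_j(x)}-\sqrt{\lambda_j(y)}|\le(1\wedge J|x-y|)^{1/2}$. This gives the first claim.

By Cauchy--Schwarz, $\|f_\theta\|_2^2\le2\|\theta\|_2^2/J$. If $2^k>J$ and $x\sim_ky$, then
\[
|f_\theta(x)-f_\theta(y)|^2\le4J2^{-k}\sum_{j:\,|Jx-j|<2}\theta_j^2.
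\]
Use the first bound when $2^k\le J$, and integrate the second when $2^k>J$. This yields
\[
\|f_\theta-\Pi_kf_\theta\|_2^2\le16J^{-1}\|\theta\|_2^2\,(1\wedge J2^{-k})\le16J^{2\alpha-1}\|\theta\|_2^2\,2^{-2k\alpha},
\]
which is the second claim. Finally, $V_u$ is affine on $[(j-1)/J,j/J]$, where its squared $L^2$ distance from the constants is $(u_j-u_{j-1})^2/(12J)$. Summing over $j$ gives (\ref{sep}).
\end{proof}

The next lemma applies to any design of at most $2n$ points that is independent of the parameters and the noise. Let $r_j$ be the number of observations at which $\lambda_j>0$, and put
\[
\Gamma=\sum_{j=0}^JE\big[2^{r_j}\ind\{r_j\ge2\}\big].
\]
For the uniform design, $P\{r_j=r\}\le(2n/J)^r/r!$. Since $J\ge n$, it follows that
\begin{equation}\label{Gamma}
\Gamma\lesssim n^2/J.
\end{equation}

\begin{lemma}\label{lem:tv}
Suppose that under each of $\pi_0$ and $\pi_1$ the pairs $(\theta_j,u_j)$ are independent across $j$ and satisfy $t_j:=|\theta_j|\vee|u_j|^{1/2}\le1/4$. Suppose $u_j=0$ and $E\theta_j=0$ under $\pi_0$. Let $q$ and $\ell$ be positive integers such that, for every $j$, the two priors agree on
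\begin{enumerate}
\item[(a)] the moments of order less than $q$ of $\theta_j+\sqrt{1+u_j}\,\xi$, where $\xi\sim N(0,1)$ is independent;
\item[(b)] the moments $E\theta_j^xu_j^y$ for nonnegative integers $x,y$ with $x+2y<\ell$.
\end{enumerate}
Put $\mu_d=\max_{j}\max_{z\in\{0,1\}}E_{\pi_z}t_j^d$. Then, for Gaussian noise and the functions (\ref{param}),
\[
d_{TV}(P_0,P_1)^2\le C_{q,\ell}\,\big(n\mu_q^2+\Gamma\mu_\ell^2\big).
\]
\end{lemma}
\begin{proof}
Condition on the design. For each $(i,j)$ with $\lambda_j(X_i)>0$, let $Z_{ij}=\theta_j+\sqrt{1+u_j}\,\xi_{ij}$, where the $\xi_{ij}$ are independent standard normals. Given $(\theta,u)$, the variables
\[
\sum_j\sqrt{\lambda_j(X_i)}\,Z_{ij}
\]
are independent across $i$ and have laws $N(f_\theta(X_i),V_u(X_i))$. The responses can thus be generated from the array $(Z_{ij})$ by a map that does not involve the parameters. Under either prior, the groups $(Z_{ij})_i$ are independent across $j$. It suffices to bound the $\chi^2$-divergence for each group and add.

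Fix a group of size $r$ and drop the index $j$. Let $p_0,p_1$ be its densities with respect to $\gamma=N(0,I_r)$. They belong to $L^2(\gamma)$ because $\theta$ is bounded and $|u|\le1/16$. By Jensen's inequality,
\[
p_0(z)=E_{\pi_0}\exp\Big(\theta\sum_iz_i-r\theta^2/2\Big)\ge e^{-r/32}.
\]
We expand in the monic Hermite polynomials $\mathrm{He}_k$, as is standard for Gaussian mixtures \cite{WY}. Their generating function gives
\[
c_k(\theta,u):=E\,\mathrm{He}_k(\theta+\sqrt{1+u}\,\xi)=\sum_{0\le l\le k/2}\binom{k}{2l}(2l-1)!!\,\theta^{k-2l}u^l.
\]
Since $(2l-1)!!\le\sqrt{k!}$, we have $|c_k|\le(2t)^k\sqrt{k!}$. By Parseval's identity,
\[
\|p_1-p_0\|_{L^2(\gamma)}^2=\sum_{k_1,\dots,k_r\ge0}\frac{\big(E_{\pi_1}\prod_ic_{k_i}-E_{\pi_0}\prod_ic_{k_i}\big)^2}{\prod_ik_i!}.
\]
Write $d=\sum_ik_i$. The product $\prod_ic_{k_i}$ is a combination of monomials $\theta^xu^y$ with $x+2y=d$. Terms with $d<\ell$ therefore vanish by (b). For $d\ge\ell$, we have $\mu_d\le4^{\ell-d}\mu_\ell$, so the term is at most $4^{d+1}\mu_d^2\le4\cdot16^\ell4^{-d}\mu_\ell^2$. Summing, the divergence for the group is at most
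\[
e^{r/32}\cdot4\cdot16^\ell(4/3)^r\mu_\ell^2\le4\cdot16^\ell\,2^r\mu_\ell^2.
\]
When $r=1$, assumption (a) removes all terms with $d<q$, and the same bound holds with $q$ in place of $\ell$. At most $4n$ groups have size one. Add the bounds using subadditivity of $H^2$, and average over the design.
\end{proof}

\subsection{The priors}
Given $a$, fix an integer $q>2\vee1/(2a)$. There is a symmetric law on a bounded interval $[-B,B]$, with $B\ge1$, whose first $q$ moments are those of $N(0,1)$ \cite[Lemma 1]{WBCL}. Let $G_j$ be independent draws from it. Put $A=cJ^{-2a}$. Let $(S_{0j},S_{1j})\in[0,A]^2$ be independent across $j$ and independent of the $G_j$. Define
\begin{equation}\label{priors}
\pi_0:\ (\theta_j,u_j)=\big(\sqrt{S_{0j}}\,G_j,\,0\big),\qquad
\pi_1:\ (\theta_j,u_j)=\big(\sqrt{S_{1j}}\,G_j,\,S_{0j}-S_{1j}\big).
\end{equation}
We have $t_j^2\le B^2(S_{0j}\vee S_{1j})$. For small $c$, this gives $t_j\le1/4$ and $0\le V_u\le M$.

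Condition (a) of Lemma \ref{lem:tv} holds. Indeed, the moments in question do not change if $G_j$ is replaced by a standard normal variable. After this replacement, the conditional law of $\theta_j+\sqrt{1+u_j}\,\xi$ is $N(0,1+S_{0j})$ under both priors. Also $n\mu_q^2\lesssim n^{1-2aq}\to0$.

By symmetry of $G_j$, the monomials $\theta_j$, $\theta_j^3$ and $\theta_ju_j$ have mean zero. Hence condition (b) always holds with $\ell=2$. If $ES_{0j}=ES_{1j}$, the means of $\theta_j^2$ and $u_j$ also agree, and (b) holds with $\ell=4$. We conclude that
\begin{align}
d_{TV}(P_0,P_1)^2&\lesssim\Gamma\max_j\big(ES_{0j}+ES_{1j}\big)^2+o(1)&&\text{in all cases},\label{tv2}\\
d_{TV}(P_0,P_1)^2&\lesssim\Gamma\max_j\big(ES_{0j}^2+ES_{1j}^2\big)^2+o(1)&&\text{if }ES_{0j}=ES_{1j}\text{ for all }j.\label{tv4}
\end{align}

\subsection{Proving the three terms}
\begin{proof}[Proof of Proposition \ref{prop:middle}]
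Take $J=\lceil n^{2/(4s+1)}\rceil$, which is at least $n$. Put $w=\frac12J^{-2(\alpha-a)}$, and let $\omega_j$ be independent Bernoulli$(w)$ variables. Use (\ref{priors}) with
\[
S_{0j}=A\omega_j,\qquad S_{1j}=Aw.
\]
The means agree and $A^2w=\frac12c^2J^{-2s}$. By (\ref{Gamma}) and (\ref{tv4}),
\[
d_{TV}(P_0,P_1)^2\lesssim c^4n^2J^{-1-4s}+o(1)\le c^4+o(1).
\]

Since $\alpha-a<1/4$, we have $Jw\to\infty$. The sums $\sum_j\omega_j$ and $\sum_j(\omega_j-\omega_{j-1})^2$ have means $(J+1)w$ and $2Jw(1-w)\ge Jw$, and both have variance $O(Jw)$. With probability tending to one, the first is therefore at most $2Jw$ and the second is at least $Jw/2$.

Work on this event. Under $\pi_0$, we have $\|\theta\|_\infty\le B\sqrt cJ^{-a}$ and $\|\theta\|_2^2\le B^2cJ^{1-2\alpha}$. Under $\pi_1$, we have $\|\theta\|_\infty\le B\sqrt cJ^{-\alpha}$. For small $c$, Lemma \ref{lem:member} places the two means in $\cF_{a,\alpha}$ and $\cH_\alpha$, respectively. Under $\pi_1$, (\ref{sep}) gives
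\[
\|V_u-\bar V_u\|_2^2\ge A^2w/24\gtrsim c^2n^{-\frac{4s}{4s+1}}.
\]
Choosing $c$ small in terms of $\eta$ proves the bound. To interchange the classes, interchange $S_{0j}$ and $S_{1j}$. This only changes the sign of $u$ under $\pi_1$ and swaps the laws of $\theta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:floor}]
Take $J=\lceil n^{2/(4a+1)}\rceil$, $S_{0j}=Aj/J$ and $S_{1j}=0$. For small $c$, the null mean lies in $\cH_a$. Under the alternative, $f=0$ and $V(x)=1+Ax$, so
\[
\|V-\bar V\|_2^2=A^2/12\gtrsim c^2n^{-\frac{8a}{4a+1}}.
\]
By (\ref{Gamma}) and (\ref{tv2}), $d_{TV}^2\lesssim c^2n^2J^{-1-4a}+o(1)\le c^2+o(1)$. Interchanging $S_{0j}$ and $S_{1j}$ gives the other order of the classes, with $V(x)=1-Ax$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:root}]
Take $J=n$ and $\theta=0$. Under $\pi_1$, let $u_j=\pm cn^{-1/4}$ with independent fair signs. Lemma \ref{lem:tv} applies with $q=\ell=4$ and $\mu_4=c^2n^{-1/2}$. Since $\Gamma\lesssim n$, it gives $d_{TV}^2\lesssim c^4$. By (\ref{sep}) and the law of large numbers, $\|V_u-\bar V_u\|_2^2\ge c^2n^{-1/2}/12$ with probability tending to one. Finally,
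\[
|V_u(x)-V_u(y)|\le2cn^{-1/4}(1\wedge n|x-y|)\le2c|x-y|^{1/4},
\]
so $V_u\in\cH_{1/4}$.
\end{proof}

\section{Adaptation}
\begin{proof}[Proof of Theorem \ref{thm:holder}]
Use (\ref{test}) with exponent $a\wedge1/8$. Theorem \ref{thm:upper} and the inclusions in the proof of Theorem \ref{thm:main} show that it attains $\zeta(a,\alpha)$, uniformly over $\alpha\ge a$. Any test attaining a profile is in particular a test of $\cH_a$ against $\cH_\alpha$. Theorem \ref{thm:main} therefore gives $\varepsilon(\alpha)\gtrsim\zeta(a,\alpha)$.

It follows that adaptation to two classes is possible exactly when $\zeta(a,\alpha)\asymp\zeta(\alpha,\alpha)$. For $a<\alpha$, the middle term of $\zeta(a,\alpha)^2$ has larger order than each of the last two terms of $\zeta(\alpha,\alpha)^2$. The condition is thus equivalent to $\zeta(a,\alpha)^2\asymp n^{-1/2}$, that is, to $a+\alpha\ge1/4$ and $a\ge1/12$.
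\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:window}]
Since $\cH_\alpha\subset\cF_{a,\alpha}$, the lower bound in (\ref{msrate}) follows from Propositions \ref{prop:middle} and \ref{prop:root}. For the upper bound, let $s=a+\alpha$. Every $f\in\cF_{a,\alpha}$ satisfies
\[
\|f-\Pi_kf\|_4^4\le\|f-\Pi_kf\|_\infty^2\|f-\Pi_kf\|_2^2\le M^42^{-2ks}.
\]
Choose $k$ as in (\ref{balance}), and reject when $\hat T_k$ exceeds a large multiple of $2^{-2ks}+e_k$. Proposition \ref{prop:signal} and (\ref{Terr}) show that this test attains (\ref{msrate}).

Now put $s=a+\bar\alpha$. The term $n^{-8a/(4a+1)}$ is of order at most the rate (\ref{msrate}) at $\bar\alpha$ exactly when
\[
\frac{8a}{4a+1}\ge\frac12\wedge\frac{4s}{4s+1}.
\]
This says that $a\ge1/12$ or $s(1-4a)\le2a$, which is (\ref{window}). When it holds, $\zeta(a,\alpha)^2$ is at most twice the right side of (\ref{msrate}) for every $\alpha\le\bar\alpha$, and Theorem \ref{thm:upper} gives adaptation. When it fails, Proposition \ref{prop:floor} rules out adaptation, because $\cF_{a,a}=\cH_a$ and $0\in\cF_{a,\bar\alpha}$.
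\end{proof}

\section{Smooth variance function}
\begin{proof}[Proof of Theorem \ref{thm:smooth}]
For $\beta<1/4$, the upper bound follows from Theorem \ref{thm:main}, and the lower bound from Propositions \ref{prop:floor} and \ref{prop:root}. Assume from now on that $\beta\ge1/4$.

\emph{Upper bound.} We may assume $a\le1/6$, since $8a/(4a+1)=4/5$ at $a=1/6$, which already exceeds $4\beta/(4\beta+1)$. Let $b=\lceil\frac2{4\beta+1}\log_2n\rceil$. Then $b\le k_0$ and $e_b\asymp2^{-2b\beta}\asymp n^{-4\beta/(4\beta+1)}$.

Choose an orthonormal basis $(\psi_v)$ for the range of $\Pi_b-\Pi_0$. Define $\hat g_v$ by inserting the factor $\psi_v(X_i)$ in the sum defining $\hat m_{k_0,2}$. Let $\hat g$ and $\hat g'$ be the resulting vectors from the two halves of the sample, and put $\hat S=\langle\hat g,\hat g'\rangle$. Its expectation is
\[
S=4\big\|(\Pi_b-\Pi_0)\big(V+(f-\Pi_{k_0}f)^2\big)\big\|_2^2.
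\]
Inserting a weight $\psi$ multiplies both terms of the bound (\ref{var}) by $\|\psi\|_2^2$. Hence the covariance matrix of $\hat g$ has operator norm $O(1/n)$, and $\Var(\hat S)\lesssim S/n+2^b/n^2$. By Chebyshev's inequality, $|\hat S-S|\le S/2+Ce_b$ with probability at least $1-\eta/4$.

By Proposition \ref{prop:cert}(i), under the null we have $S\le4U_{k_0}^4$. Under the alternative,
\[
\tfrac12\sqrt S\ge\|V-\bar V\|_2-M2^{-b\beta}-U_{k_0}^2.
\]
Reject when $\hat S>C'(\hat U_{k_0}^4+e_b)$ for a large constant $C'$. By Proposition \ref{prop:cert}(ii), the Type I error is at most $\eta/2$. So is the Type II error once $\|V-\bar V\|_2^2$ exceeds a large multiple of $U_{k_0}^4+e_b$. Alternative means lie in $\cF_{a,1/4}$, so Proposition \ref{prop:cert}(iii) gives
\[
U_{k_0}^4\lesssim n^{-2a-1/2}+n^{-\frac{8a}{4a+1}}\lesssim n^{-\frac{8a}{4a+1}},
\]
where the last step uses $(4a+1)^2\ge16a$. Only the first four moments of the noise were needed.

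\emph{Lower bound.} Proposition \ref{prop:floor} supplies the second term whenever it is relevant. For the first, we use the usual prior \cite{IS,KK} with Gaussian noise and $f=0$. Let $J=\lceil n^{2/(4\beta+1)}\rceil$ and $\psi(x)=\sin(2\pi x)\ind\{0\le x\le1\}$. With independent fair signs $\kappa_j$, set
\[
V=1+u_\kappa,\qquad u_\kappa(x)=cJ^{-\beta}\sum_{j=1}^J\kappa_j\psi(Jx-j+1).
\]
For small $c$, we have $V\in\cH_\beta$ and $\|V-\bar V\|_2^2=c^2J^{-2\beta}/2$. The likelihood ratios of $N(0,1+u)$ and $N(0,1+u')$ with respect to $N(0,1)$ have inner product $(1-uu')^{-1/2}$. This is at most $1+uu'/2+(uu')^2$ when $|uu'|\le1/2$. With $\kappa'$ an independent copy of $\kappa$, it follows that
\[
1+\chi^2\le E\exp\Big(\frac n2\int u_\kappa u_{\kappa'}+c^4nJ^{-4\beta}\Big)
\le\exp\big(c^4n^2J^{-4\beta-1}+c^4nJ^{-4\beta}\big)\le e^{2c^4}.
\]
The second inequality uses $\cosh x\le e^{x^2/2}$, and the last uses $\beta\ge1/4$. Taking $c$ small completes the proof.
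\end{proof}

\section{Fixed design with replicates}
\begin{proof}[Proof of Theorem \ref{thm:rep}]
\emph{Upper bound.} Divide the sites into consecutive blocks of three, giving $n$ pairs within blocks. For $r\in\{2,4\}$, let $\hat m_r$ be the average of $(Y_i-Y_j)^r$ over these pairs, and let $m_r=E\hat m_r$. Blocks are independent, so $\Var(\hat m_r)\lesssim1/n$. Thus $\hat T=\hat m_4/3-\hat m_2^2$ estimates $T=m_4/3-m_2^2$ with mean absolute error $O(n^{-1/2})$.

Define $W$ and $\delta$ as in Proposition \ref{prop:signal} for a uniformly chosen pair, and let $Q=E\delta^4$. Apply the identity
\[
\sum_{1\le i<j\le3}(v_i+v_j)^2=\sum_{i=1}^3v_i^2+\Big(\sum_{i=1}^3v_i\Big)^2
\]
to $v=V-\bar V$ in each block. It gives $\Var(W)\ge\|V-\bar V\|_n^2$. By (\ref{kurt}), $T\ge\frac12\|V-\bar V\|_n^2-\frac53Q$, and $T\le Q/3$ under the null.

Let $\tilde m_r=N^{-1}\sum(Y_i-Y_i')^r$, where the sum is over replicated sites. Then $\Var(\tilde m_r)\lesssim1/N$. Consequently, with mean absolute errors $O(N^{-1/2})$, the statistic $\tilde T=\tilde m_4/3-\tilde m_2^2$ estimates $4\|V-\bar V\|_n^2$ and $\hat m_2-\tilde m_2$ estimates $E\delta^2$. For $f\in\cH_a$, we have $\delta^2\le D:=M^2(2/n)^{2a}$. Set
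\[
\hat Q=D\min\big\{D,\;(\hat m_2-\tilde m_2)_++LN^{-1/2}\big\}.
\]
For large $L$, with probability at least $1-\eta/4$,
\[
Q\le\hat Q\le D\min\big\{D,\;E\delta^2+2LN^{-1/2}\big\}.
\]
Reject if $\hat T>C(\hat Q+n^{-1/2})$ or $\tilde T>CN^{-1/2}$. For large $C$, Markov's inequality bounds the Type I error by $\eta/2$. Under the alternative, $E\delta^2\lesssim n^{-2\alpha}$. The preceding bounds then give Type II error at most $\eta/2$ at a large multiple of the stated rate.

\emph{Lower bound.} Take $J=n$ in Appendix \ref{app:lower}. Then $f_\theta(j/n)=\theta_j$, $V_u(j/n)=1+u_j$, and $\Gamma=4N$. The prior in the proof of Proposition \ref{prop:root} gives the term $n^{-1/2}$, since $\Gamma\le4n$ and the empirical variance of the signs tends to one. The minimum in the theorem is at most $\rho_1+\rho_2$, where
\[
\rho_1=\min\{n^{-4a},N^{-1/2},n^{-2(a+\alpha)}\},\qquad\rho_2=\min\{n^{-4a},n^{-2a}N^{-1/2}\}.
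\]
It suffices to treat each $\rho\in\{\rho_1,\rho_2\}$ with $\rho\ge n^{-1/2}$. Put $w=\frac12\rho n^{4a}\le\frac12$, and use (\ref{priors}) with $S_{0j}=A\omega_j$, where the $\omega_j$ are independent Bernoulli$(w)$ variables.

For $\rho=\rho_1$, take $S_{1j}=Aw\le cn^{-2\alpha}$. Then (\ref{tv4}) gives $d_{TV}^2\lesssim N(A^2w)^2+o(1)\le c^4+o(1)$. For $\rho=\rho_2$, take $S_{1j}=0$. Then (\ref{tv2}) gives $d_{TV}^2\lesssim N(Aw)^2+o(1)\le c^2+o(1)$.

In both cases, Lemma \ref{lem:member} places the means in $\cH_a$ and $\cH_\alpha$ for small $c$. Under the alternative, $\|V-\bar V\|_n^2=A^2\bar\omega(1-\bar\omega)$, where $\bar\omega=n^{-1}\sum_{j=1}^n\omega_j$. Since $nw\ge\sqrt n/2$, we have $\bar\omega/w\to1$ in probability, uniformly in $N$. The squared separation is therefore at least $A^2w/4=c^2\rho/8$ with probability tending to one.
\end{proof}

\end{document}
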